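\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\FF}{\mathbb F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fn}{\mathfrak n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Herm}{Herm}
\newcommand{\mat}[4]{\left[\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right]}

\title[Linear covariance models with rational MLE]{Classifying linear covariance models\\ with rational maximum likelihood estimator}
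\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all Gaussian linear covariance models whose maximum likelihood estimator is a rational function of the data. They are exactly the models whose estimate is unique for every positive definite sample covariance matrix. Up to a linear change of variables, they are built by two operations: a growth curve regression with error covariance in a simple Jordan algebra, and a direct sum with certain spaces of quaternionic $3\times 3$ matrices. This class is strictly larger than that of models with a transitive group of linear symmetries. All of its members also have a rational dual estimator.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{linear covariance model}, or simply a \emph{model}, is a linear space $\cL$ of real symmetric $n\times n$ matrices whose positive definite part $\cL_+$ is nonempty \cite{And}. Given a sample covariance matrix $S\succ0$, a maximum likelihood estimate (MLE) is a minimizer of
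$$ f_S(\Sigma)\,=\,\log\det\Sigma+\tr(S\Sigma^{-1}),\qquad \Sigma\in\cL_+ . $$
The number of complex critical points for generic $S$ is the \emph{ML degree}. It equals one precisely when the MLE is a rational function of $S$ \cite[Propositions 2.8 and 2.10]{AGKMS}.

Sturmfels, Timme and Zwiernik \cite[Section 6]{STZ} contrasted models having several local maxima with models having a rational MLE. They asked which spaces $\cL$ have a rational MLE, and for which spaces both the MLE and the dual MLE are rational. We answer these two questions. We also show that their contrast is a dichotomy: if the MLE is not rational, then for some $S\succ0$ it is not even unique.

Several sufficient conditions are classical. For a model containing the identity, the MLE is linear in $S$ exactly when $\cL$ is a Jordan algebra \cite{Sza,Jen}. Explicit estimators also exist for homogeneous cones \cite{AW}, whose block matrix realizations are described in \cite{GIK}. ML degrees have been computed for pencils \cite{CMR,FMS}, for diagonal models \cite{EFSS}, and for generic models of small dimension \cite{Man}. Multiple maxima occur already in seemingly unrelated regressions \cite{DR}. The closest general result is due to Am\'endola, Gustafsson, Kohn, Marigliano and Seigal \cite{AGKMS}. They match Gaussian models of ML degree one with the solutions of a nonlinear differential equation, and leave the description of those solutions open; see also \cite{CMS}.

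Our main result is an explicit classification. The two steps in (d) are defined in Section~\ref{sec2}. A \emph{congruence} is a change of variables $\cL\mapsto g\cL g^T$.

\begin{thm}\label{thm:main}
For a linear covariance model $\cL$, the following are equivalent.
\begin{itemize}
\item[(a)] The ML degree of $\cL$ is one.
\item[(b)] For every $S\succ0$, the MLE is unique.
\item[(c)] For every $S\succ0$, the function $f_S$ has exactly one critical point in $\cL_+$.
\item[(d)] Up to congruence, $\cL$ is obtained from the model with no variables by finitely many growth curve steps and quaternionic steps.
\end{itemize}
If these conditions hold, then the dual MLE of $\cL$ is rational as well.
\end{thm}

We do not treat nonlinear models, nor models for which only the dual MLE is rational.

Section~\ref{sec2} constructs the models and solves their score equations. The remaining sections prove that there are no others. In Section~\ref{sec3} we show that (a) and (b) each exclude saddle points, and we turn this into linear algebra. Section~\ref{sec4} studies the faces of $\cL_+$, and Section~\ref{sec5} studies matrices with two block rows. In Section~\ref{sec6} we use degenerations to factor the likelihood. Section~\ref{sec7} identifies the indecomposable factors.

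\section{Models}\label{sec2}

We write $\langle A,B\rangle=\tr(AB^T)$, and we use $|A|$ for the Frobenius norm and $\|A\|$ for the operator norm. A column of blocks is written $(B_1;B_2)$. Throughout, $K=\Sigma^{-1}$. The matrix $\Sigma$ is critical for $f_S$ if and only if $KSK-K\perp\cL$. Pairing with $\Sigma$ then gives $\tr(SK)=n$.

For an orthogonal decomposition $Z\oplus Q$, the notation $\cL_Z\oplus\cM\oplus\cL_Q$ stands for the space of all matrices $\mat{A}{M}{M^T}{A'}$ with $A\in\cL_Z$, $M\in\cM$ and $A'\in\cL_Q$. A model of this form is \emph{split along} $Z$.

A \emph{Jordan algebra} is a model $\cJ$ that contains $I$ and is closed under squaring. We use some standard facts \cite{FK}. The space $\cJ$ is closed under inversion and under $X\mapsto AXA$ for $A\in\cJ$. The orthogonal projection $\pi$ onto $\cJ$ commutes with the latter maps and preserves positive definiteness. If $\cJ$ is simple, then its primitive idempotents have a common rank $k$, and $\det=\Delta^k$ on $\cJ$ for a polynomial $\Delta$.

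\smallskip
\textbf{Growth curve steps:}
Let $\cL'\ni I$ be a model on $Q$, and let $\cJ$ be a simple Jordan algebra on $F$, with $k$ as above. Let $\cB=\cB_0\oplus\cB_1\subset\Hom(Q,F)$ satisfy
\begin{equation}\label{eq:cut}
\cB\cL'\subset\cB\qquad\text{and}\qquad BB^T\in\cJ\ \text{ for all } B\in\cB .
\end{equation}
Assume that $\cJ\cB_0\subset\cB_0$, and that the rows of all matrices in $\cB_1$ span a space of dimension at most $k$. The step replaces $\cL'$ by $\cJ\oplus\cB\oplus\cL'$.

Thus new variables are regressed on the old ones. The part $\cB_0$ is an ordinary multivariate regression. The part $\cB_1$ is a version of the growth curve model \cite{PR,Kha}. Steps with $\cJ=\R I$ produce the block realizations of homogeneous cones.

\smallskip
\textbf{Quaternionic steps:}
Let the quaternions $\HH$ act on $\R^k=\HH^{k/4}$, so that $\Herm_3(\HH)$ is a Jordan algebra of real $3k\times3k$ matrices. Let $\cA\subset\Herm_3(\HH)$ be a linear space of singular traceless matrices. The step replaces $\cL'$ by its block diagonal sum with $\cL_\cA=\Herm_3(\HH)\cap\cA^\perp$.

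\begin{exmp}
Consider the complex Hermitian $3\times3$ matrices with $\sigma_{13},\sigma_{23}\in\R$. This is a $7$-dimensional model with $n=6$. It comes from a growth curve step with $\cJ=\Herm_2(\mathbb C)$ and $\cB=\cB_1=\R^2$. Its positive semidefinite matrices of least positive rank form two irreducible families $xx^*$, with $x\in\mathbb C^2\times 0$ or $x\in\R^3$. A connected group of congruences of $\cL$ preserves the span of the second family, which is a proper subspace containing $I$. So no group of congruences is transitive on $\cL_+$.
\end{exmp}

\begin{exmp}
Let $\cA=\mathbf i\cdot\mathfrak{so}(3)$ and $k=4$. Then $\cL_\cA$ is the $12$-dimensional space of quaternionic Hermitian matrices whose entries have no $\mathbf i$-component. It cannot arise from a growth curve step. Indeed, it is not a Jordan algebra, so $F$ would be a proper quaternionic subspace and $\dim\cB\ge8-3$. The maps $A\mapsto B^TA+AB$ are simultaneously strictly triangular on the $3$-dimensional space $\cA$. Hence some nonzero $B\in\cB$ acts as zero. This $B$ preserves each kernel $v\HH$, $v\in\R^3$, which is incompatible with $B^2=0$.
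\end{exmp}

The \emph{dual MLE} maximizes $\log\det\Sigma-\tr(W\Sigma)$ over $\cL_+$, where $W=S^{-1}$.

\begin{prop}\label{prop:suff}
Condition {\rm(d)} implies {\rm(a)}, {\rm(b)}, {\rm(c)} and rationality of the dual MLE.
\end{prop}

\begin{proof}
For $S\succ0$ the function $f_S$ is proper and bounded below, so it has a minimizer. It suffices to show that both steps preserve uniqueness and rationality of the critical point, and rationality of the dual MLE.

Consider a growth curve step. By (\ref{eq:cut}), the cone $\cL_+$ is parametrized by
$$\Sigma=\begin{bmatrix}D+b\Sigma'b^T&b\Sigma'\\ \Sigma'b^T&\Sigma'\end{bmatrix},\qquad (\Sigma',D,b)\in\cL'_+\times\cJ_+\times\cB .$$
With $S_b=(I,-b)S(I,-b)^T$ we have $f_S(\Sigma)=f_{S_{QQ}}(\Sigma')+\log\det D+\tr(D^{-1}S_b)$. The score equation for $D$ is $D=\pi(S_b)$. Since $D^{-1}\cB_0=\cB_0$, the equations in the directions $\cB_0$ confine $b$ to the affine space
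$$\cB_S=\{b\in\cB:\ S_{FQ}-bS_{QQ}\perp\cB_0\}.$$
The remaining equations say that $b$ is critical for $\Delta(\pi(S_b))$ on $\cB_S$.

A direction $c$ in $\cB_S$ is some $b_1\in\cB_1$ minus its projection to $\cB_0$ in the inner product $\tr(bS_{QQ}b'^T)$. The matrix $b_1b_1^T\in\cJ$ has rank at most $k$, so $eb_1=b_1$ for a primitive idempotent $e$. Left multiplication by $e$ commutes with that projection, so $ec=c$. Therefore $\pi(S_{b+tc})=\Phi_0+t\Phi_1+t^2\Phi_2$, where $\Phi_2\in\R e$ and $(I-e)\Phi_1(I-e)=0$. The determinant of this matrix has degree at most $2k$ in $t$. So $\Delta(\pi(S_b))$ is a polynomial of degree at most two on $\cB_S$. It tends to infinity with $b$, because $S_b\succeq\epsilon(I+bb^T)$ for some $\epsilon>0$. Its only critical point is thus found by solving linear equations.

For the dual MLE, the equation for $b$ is the linear condition $W_{FF}b+W_{FQ}\perp\cB$. Then $D=\pi(W_{FF})^{-1}$, and $\Sigma'$ is the dual MLE of $\cL'$ for $(b;I)^TW(b;I)$.

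Now consider $\cL_\cA$. Project $S$ to $\Herm_3(\HH)$ and apply a quaternionic congruence to make $S=I$. Traces and eigenvalues now refer to $3\times3$ matrices. The score equations are $K^2-K=A\in\cA$ and $\Sigma\perp\cA$. Let $A_0$ be the projection of $I$ to $\cA$. If $A=0$, then $K=I$ and $A_0=0$.

If $A\neq0$, then $A$ is indefinite of rank two. Let $e_0$ be the projection onto its kernel. Since $\tr K=3$, the eigenvalues of $K$ are $1$ and $1\pm y$. Hence
$$K=I+A-y^2(I-e_0)\qquad\text{and}\qquad (1-y^2)\Sigma\,\in\,(1+y^2)I-A+\R e_0 .$$
The cubic $\Delta$ vanishes on $\cA$, and its gradient at $A$ is a nonzero multiple of $e_0$. So $e_0\perp\cA$, and $\Sigma\perp\cA$ becomes $A=(1+y^2)A_0$. Taking traces gives $y^2=\tr A_0/(2-\tr A_0)$. Thus $K$ is unique. It is rational in $S$: in the original coordinates $A_0$ solves the linear system $\tr(SA_0SA')=\tr(SA')$ for $A'\in\cA$, and the kernel projection of $SA$ is rational in $SA$.

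Finally, the dual MLE has $K=\pi(W)+A$, where $A\in\cA$ is critical for $\Delta(\pi(W)+A)$. This polynomial has no cubic term. Its quadratic part is negative definite, because nonzero elements of $\cA$ are indefinite of rank two. So $A$ is rational in $W$.
\end{proof}

\section{Local Maxima and the Hessian}\label{sec3}

We call a model \emph{good} if, for all $S\succ0$, every critical point of $f_S$ in $\cL_+$ is a global minimizer. The same then holds for $S\succeq0$, since a critical point $\Sigma$ for $S$ is also critical for $(1-t)S+t\Sigma$. Our first statement is an analogue of the classical fact that Chebyshev sets in Euclidean space are suns.

\begin{prop}\label{prop:good}
Each of {\rm(a)} and {\rm(b)} implies that $\cL$ is good.
\end{prop}

\begin{proof}
Let $\mathcal X$ be the set of pairs $(\Sigma,S)$ with $\Sigma\in\cL_+$ and $S=\Sigma+\Sigma A\Sigma\succ0$ for some $A\perp\cL$. These are the critical pairs. They form a connected analytic manifold of dimension $\binom{n+1}2$. The pairs in which $\Sigma$ is a global minimizer form a closed subset $\mathcal X_0$.

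Under (b), the set $\mathcal X_0$ is the image of the continuous injection $S\mapsto(\hat\Sigma(S),S)$. It is open by invariance of domain. Under (a), it contains all pairs with $S$ outside a hypersurface. These are dense, because $\mathcal X$ projects onto the positive definite cone. In both cases $\mathcal X_0=\mathcal X$.
\end{proof}

It remains to show that good models satisfy (d).

\begin{lem}\label{lem:closure}
The following models are good: congruent images and block diagonal summands of good models; limits of good models in the Grassmannian; and the fixed subspace of a good model under conjugation by an orthogonal involution preserving it.
\end{lem}

\begin{proof}
The first two cases are clear. For a limit, approximate $\Sigma$ and $A$ in a critical pair, as well as a competitor $\Sigma'$, and pass to the limit in $f_S(\Sigma)\le f_S(\Sigma')$. For a fixed subspace, we may average $S$ over the involution. Then $KSK-K$ is fixed too, so a critical point on the fixed subspace is critical on the whole model.
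\end{proof}

Given an orthogonal decomposition $\bigoplus V_a$ and weights $w_a\in\R$, put $g_t=\bigoplus t^{w_a}I$ and $\cL^w=\lim_{t\to0}g_t\cL g_t$. This limit is spanned by the parts of lowest weight of the matrices in $\cL$, where block $(a,b)$ has weight $w_a+w_b$.

A \emph{face} of $\cL$ is the range of a positive semidefinite matrix in $\cL$. For a face $F$, let $\cL_F$ consist of the matrices in $\cL$ with range in $F$. Let $\cL/F$ be the compression of $\cL$ to $F^\perp=\R^n/F$. Weights $(1,0)$ on $F\oplus F^\perp$ give a limit $\cL_F\oplus\cM\oplus\cL/F$. So $\cL_F$ and $\cL/F$ are good when $\cL$ is.

Let $\cL$ be good. If $\Sigma\in\cL_+$ and $Y\succeq0$ satisfy $Y-K\perp\cL$, then $\Sigma$ is critical for $S=\Sigma Y\Sigma$. Hence the Hessian
\begin{equation}\label{eq:hess}
H(U,U')\,=\,2\tr(YUKU')-\tr(KUKU')
\end{equation}
is positive semidefinite on $\cL$. Given $Y\succeq0$, such a $\Sigma$ exists whenever $\ker Y$ contains no nonzero face: take the minimizer of $\langle Y,\Sigma\rangle-\log\det\Sigma$.

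\begin{lem}\label{lem:range}
In a good model, the range of every nonzero matrix contains a nonzero face.
\end{lem}

\begin{proof}
If $U$ violates this, choose $Y\succeq0$ whose kernel is the range of $U$. Then $H(U,U)<0$.
\end{proof}

\begin{exmp}
Let $\cL=A^\perp$, where $A$ is invertible and indefinite and $n\ge3$. The form $A$ is definite on some plane, and the matrices of $\cL$ with range in that plane violate Lemma~\ref{lem:range}. So some $S\succ0$ has more than one MLE. The uniqueness seen for hyperplanes in the random experiments of \cite[Section~6]{STZ} therefore does not extend to all data.
\end{exmp}

\begin{lem}\label{lem:tests}
Let $\cL=\cL_Z\oplus\cM\oplus\cL_Q$ be good and contain $I$. Let $\pi$ be the orthogonal projection onto $\cL_Z$, and put $q(C)=2|\pi(C)|^2-|C|^2$. Then
\begin{equation}\label{eq:q}
q(XM^T)\le0\qquad\text{for all } M\in\cM\text{ and } X\perp\cM .
\end{equation}
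Suppose further that $X^TM=0$, that the kernel of $Y\succeq0$ on $Z$ is the range of $M$, and that $Y-K\perp\cL_Z$ with $K^{-1}\in(\cL_Z)_+$. Then
\begin{equation}\label{eq:tight}
\langle X,AKM\rangle=0\qquad\text{for all } A\in\cL_Z .
\end{equation}
\end{lem}

\begin{proof}
Choose $K_Q^{-1}\in(\cL_Q)_+$ with $X^TX+\epsilon I-K_Q\perp\cL_Q$. Use (\ref{eq:hess}) with the matrices $\mat{I}{X}{X^T}{X^TX+\epsilon I}$ and $\mat I00{K_Q}$. Its value at $U=\mat AM{M^T}0$ is
$$|A|^2+4\langle A,XM^T\rangle+2|XM^T|^2+2\epsilon|M|^2 .$$
Taking $A=-2\pi(XM^T)$ and $\epsilon\to0$ gives (\ref{eq:q}).

Next use (\ref{eq:hess}) with $\mat{Y}{\epsilon X}{\epsilon X^T}{I}$, which is positive semidefinite for small $\epsilon$, and $\mat K00I$. For $U=\mat0M{M^T}0$ we find $H(U,U)=0$. Hence $0=H(U,A)=2\epsilon\langle X,AKM\rangle$.
\end{proof}

\section{Faces of Good Models}\label{sec4}

From now on $\cL$ is good. A face $F$ is a \emph{facet} if $\dim\cL/F=1$.

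\begin{lem}\label{lem:complement}
For every facet $F$ there is a face $E$ with $F\oplus E=\R^n$.
\end{lem}

\begin{proof}
Assume $I\in\cL$. Let $\Pi$ be the projection onto $F^\perp$, and let $m$ be its rank. Every $\Sigma\in\cL_+$ has the form $\mat{D+\sigma bb^T}{\sigma b}{\sigma b^T}{\sigma I}$. Suppose that no $E$ exists. For large $\tau_0$, consider the problem
$$\text{maximize }\ -(\det\Sigma)^{-1/n}-\log\tau\quad\text{subject to}\quad\Sigma\in\cL_+,\ \ \tau\ge\tau_0,\ \ K\succeq I-\tau\Pi .$$

Feasible points at least as good as $(I,\tau_0)$ have $\det\Sigma\ge1$ and bounded $\tau$. The constraint gives $D\preceq I$, so $\sigma\ge1$. Testing it on vectors $(bz;z)$ gives $\|b\|^2\le\tau$. If $\sigma$ were unbounded, then a limit of $\Sigma/\sigma$ would have rank $m$ and supply $E$. So these points form a compact set, and a maximizer $(\Sigma,\tau)$ exists. Put $d=(\det\Sigma)^{1/n}\ge1$.

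The direction $(-\Sigma,1)$ is strictly feasible, so Lagrange multipliers exist. After rescaling, the multiplier of the matrix inequality is some $S\succeq0$ with
$$KSK-K\perp\cL,\qquad \tau\langle S,\Pi\rangle\le nd,\qquad\langle S,K-I+\tau\Pi\rangle=0 .$$
Thus $\Sigma$ is critical for $f_S$, with $f_S(\Sigma)=n\log d+n$, and $\tr S\le2nd$. Fix $P\succeq0$ in $\cL$ with range $F$. There is a constant $c$ such that $(P+\tau^{-1}I)^{-1}\preceq cI+\tau\Pi$. It follows that
$$f_S\bigl(d(P+\tau^{-1}I)\bigr)\,\le\, n\log d-m\log\tau+c',$$
where $c'$ does not depend on $\tau_0$. For large $\tau_0$ this contradicts goodness.
\end{proof}

\begin{lem}\label{lem:lift}
Let $F$ be a face. Each generator of an extreme ray of the semidefinite cone in $\cL/F$ lifts to a positive semidefinite matrix of the same rank in $\cL$. Consequently, if $F'/F$ is a face of $\cL/F$, then $F'$ is a face and $\cL_{F'}$ maps onto $(\cL/F)_{F'/F}$.
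\end{lem}

\begin{proof}
Let $P$ be the generator and $R$ its range, so that $(\cL/F)_R=\R P$. Write $\R^n=F\oplus R\oplus Q$ and use the weights $(2,1,0)$. The limit is a model, and it is invariant under changing the sign on $R$. Its fixed subspace is good and block diagonal for $(F\oplus Q)\oplus R$. The $R$-blocks in that subspace are the multiples of $P$, and $F\oplus Q$ is a facet.

By Lemma~\ref{lem:complement}, this subspace contains a matrix of rank $\dim R$ with $R$-block $P$. That matrix must be $P$ itself. So $P$ has a lift to $\cL$ with range in $F\oplus R$. Adding a large positive element of $\cL_F$ shows that $F\oplus R$ is a face. Now apply Lemma~\ref{lem:complement} to the facet $F$ of $\cL_{F\oplus R}$. The last assertion holds because $(\cL/F)_{F'/F}$ is spanned by extreme rays.
\end{proof}

In particular, maximal proper faces are facets. So Lemma~\ref{lem:complement} implies:
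\begin{equation}\label{eq:corank}
\begin{gathered}
\text{if all nonzero faces have dimension at least $k$,}\\
\text{then all proper faces have codimension at least $k$.}
\end{gathered}
\end{equation}

\begin{lem}\label{lem:ranktwo}
Suppose that a minimal nonzero face $V_1$ is a facet, and let $V_2$ be a complementary face. Choose coordinates in which $V_1\perp V_2$ and the projections $P_1,P_2$ onto these spaces lie in $\cL$. Then $\cL=\R P_1\oplus\cC\oplus\R P_2$ for some space $\cC$. Writing $n_i=\dim V_i$, all $\min(n_1,n_2)$ singular values of any $B\in\cC$ are equal.
\end{lem}

\begin{proof}
The model consists of the matrices $\mat{aI+\phi(B)}{B}{B^T}{\sigma I}$, where $B$ ranges over a space $\cC$ and $\phi$ is linear. It degenerates to the model with $\phi=0$. There we apply (\ref{eq:corank}) to $\mat IB{B^T}I$ with $\|B\|=1$. This gives the statement on singular values.

We must show that $\phi(B)$ is scalar. If $n_1\le n_2$, then all nonzero faces have dimension at least $n_1$. By Lemma~\ref{lem:lift}, the model $\cL/V_2$ has no proper nonzero face. So it is one-dimensional, as required.

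If $n_1>n_2$, then every nonzero $B\in\cC$ is injective. Fix one, and put $X_a=aI+\phi(B)$. By Rellich's theorem \cite[II.6]{Kato}, the symmetric polynomial matrix $B^T{\rm adj}(X_a)B$ has a unit eigenvector $z_a$ depending analytically on $a\in\R$. When $\det X_a\neq0$, a suitable $\sigma$ gives a matrix $U_a=\mat{X_a}B{B^T}{\sigma I}$ that kills
$$y_a=\bigl(-{\rm adj}(X_a)Bz_a\,;\ \det(X_a)z_a\bigr).$$
For nonzero $y\in V_2$, the space $\{U\in\cL:Uy=0\}$ equals $\R P_1$. Hence it has dimension one for $y=y_a$ when $a$ is large, and by analyticity for all $a$ outside a discrete set. For those $a$, Lemma~\ref{lem:range} shows that $U_a$ is semidefinite. Thus $aI+\phi(B)$ is semidefinite for all $a$, and $\phi(B)$ is scalar.
\end{proof}

We call these \emph{models of rank two}. If $n_1\le n_2$, then their proper nonzero faces are $V_1$ and the graphs of the maps $B\in\cC$.

For an orthogonal projection $e$, its \emph{compression} to a space $\cM$ is the self-adjoint operator that sends $M$ to the projection of $eM$ onto $\cM$. The space $\cM$ is stable under $e$ if and only if this operator has no eigenvalue in $(0,1)$.

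\begin{lem}\label{lem:eigen}
In the setting of Lemma~\ref{lem:tests}, let $\cL_Z=\R P_1\oplus\cC\oplus\R P_2$. Assume that $B_1B_1^T$ and $B_2B_2^T$ are scalar for all $(B_1;B_2)\in\cM$. If $M=(B_1;B_2)$ is an eigenvector of the compression of $P_1$ with eigenvalue $\lambda\in(0,1)$, then $n_1=n_2$ and $B_1=zB_2$ for some nonzero $z\in\cC$.
\end{lem}

\begin{proof}
We have $(P_1-\lambda I)M\perp\cM$. After rescaling $V_1$, we may assume that $X=(B_1;-B_2)$ is orthogonal to $\cM$ and that $|B_1|=|B_2|=1$. Then (\ref{eq:q}) reads
$$1/n_1+1/n_2\,\le\,2|B_1B_2^T|^2 .$$
But $|B_1B_2^T|^2\le1/n_i$ for both $i$. So $n_1=n_2$, the row spaces agree, and $B_1=zB_2$ with $z$ orthogonal. In particular $X^TM=0$, and $\cL_Z$ is a Jordan algebra.

If $z\notin\cC$, then the range of $M$ contains no nonzero face of $\cL_Z$, so (\ref{eq:tight}) applies. The choice $A=K^{-1}(P_1-P_2)K^{-1}$ gives $\langle X,K^{-1}X\rangle=0$, which is absurd.
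\end{proof}

\section{Two Block Rows}\label{sec5}

In this section $\cJ=\R P_1\oplus\cC\oplus\R P_2$ is a model of rank two on $Z$, with $n_1=n_2=k$ and $\cC\ne0$. Its cone is a Lorentz cone. We call the $k$-dimensional faces \emph{points}; they form a sphere. The group $G$ generated by $\cJ_+$ acts on $\cJ$ by Lorentz similarities, and it is doubly transitive on points.

For a point $E$ with orthogonal projection $e$, put $\fn_E=e\cJ(I-e)$. The maps $I+\nu$ with $\nu\in\fn_E$ act simply transitively on the points other than $E$. Each $g\in G$ maps $E$ to $gE$ by a similarity, and $g\fn_Eg^{-1}=\fn_{gE}$.

Call $\cM\subset\Hom(Q,Z)$ \emph{admissible} if, for all $g\in G$, the space $g\cM$ satisfies (\ref{eq:q}) and the range of every eigenvector of the compression of every $e$ to $g\cM$ is a point. By Lemma~\ref{lem:eigen}, this holds if $\cJ\oplus\cM\oplus\cL_Q$ is good and $eMM^Te\in\R e$ for all $e$ and $M$.

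Call $\cM$ a \emph{regression space} if all $g\cM$ satisfy (\ref{eq:q}) and $MM^T\in\cJ$ for all $M\in\cM$. Regression spaces are admissible, by the first half of the proof of Lemma~\ref{lem:eigen}.

Let $\cM_E$ consist of the elements of $\cM$ with range in $E$. Put $\delta(E)=\dim\cM_E$ and $\delta_0=\min\delta$. A point is \emph{special} if $\delta(E)>\delta_0$. The other points form a dense open set. A \emph{corner at} $E$ is a pair of nonzero elements $M\in\cM_E$ and $\nu\in\fn_E$ with $M\perp\nu\cM$. These notions are $G$-equivariant.

\begin{lem}\label{lem:corner}
Let $\cM$ be admissible.
\begin{itemize}
\item[(i)] If $E_1\ne E_2$ and $\cM\ne\cM_{E_1}\oplus\cM_{E_2}$, then there is a corner $(M,\nu)$ at a third point such that $(I+\nu)E_1=E_2$.
\item[(ii)] A point $E$ is special if and only if it carries a corner, and this holds if and only if $\fn_E^T\cM_E\not\subset(I-e)\cM$.
\end{itemize}
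\end{lem}

\begin{proof}
(i) We may assume $E_2=E_1^\perp$. The compression of $e_1$ has an eigenvector $M$ with eigenvalue $\lambda\in(0,1)$. Let $E$ be its range, and put $\nu=ee_1(I-e)$. Then $ee_1e=\lambda e$, so $\nu^TM=(e_1-\lambda I)M\perp\cM$. Thus $(M,\nu)$ is a corner. The points $E_1$ and $E_2$ are the graphs of $\nu/(1-\lambda)$ and $-\nu/\lambda$ over $E^\perp$. Now rescale $\nu$.

(ii) Let $E$ be special, and let nonspecial points $E'$ tend to $E$. The compression of $e'$ has an eigenvalue below $1$ that tends to $1$. The resulting corners, once normalized, accumulate at a corner at $E$. A corner at $E$ clearly violates the inclusion.

If $E$ is not special and $\nu\in\fn_E$, then the kernel of $I-e-t\nu^T$ on $\cM$ has constant dimension near $t=0$. So every $M\in\cM_E$ extends to a smooth family $M_t$ in these kernels. Differentiating gives $\nu^TM\in(I-e)\cM$.
\end{proof}

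The next proof uses a theorem of Di Scala and Olmos \cite{DO}: a connected Lie subgroup of $SO(1,m)$ that acts irreducibly on $\R^{1,m}$ is the whole identity component.

\begin{lem}\label{lem:columns}
Suppose that $\cM'\oplus\cM''\subset\Hom(Q',Z)\oplus\Hom(Q'',Z)$ satisfies (\ref{eq:q}). If $\cM'$ is admissible and $E$ is special for $\cM'$, then $\fn_E\cM''\subset\cM''$.
\end{lem}

\begin{proof}
Let $(M,\nu)$ be any corner of $\cM'$, scaled so that $MM^T$ is a projection. Put $X=\nu^TM$, so that $XM^T=\nu^T$ and $q(\nu^T)=0$. For $M''\in\cM''$ and $X''\perp\cM''$, we have $q(\nu^T+tX''M''^T)\le0$ for all $t$. The linear term $2t\langle\nu M'',X''\rangle$ must vanish. Hence $\cM''$ is stable under the Lie algebra $\mathfrak h$ generated by all such $\nu$.

We show that $\fn_E\subset\mathfrak h$. Since $2\delta_0<\delta(E)+\delta_0\le\dim\cM'$, Lemma~\ref{lem:corner}(i) puts all nonspecial points into one orbit of the group of $\mathfrak h$. If this group acts irreducibly on $\cJ$, then $\mathfrak h$ is the full Lorentz algebra and we are done.

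Otherwise the group preserves a null line or a nonzero spacelike subspace. Being generated by unipotent elements, it would act trivially on the latter. It would then preserve two open hemispheres, which is impossible. So it fixes a point. All corners lie at that point, which is therefore $E$. Thus $\mathfrak h\subset\fn_E$, and the dense orbit forces equality.
\end{proof}

For $R\subset Q$, let $\cM(R)$ consist of the elements of $\cM$ with row space in $R$, and let $\Pi_R$ be the projection onto $R$. Condition (\ref{eq:q}) is closed and invariant under $GL(Q)$. So it passes from $\cM$ to its degeneration $\cM(R)\oplus\cM\Pi_{R^\perp}$. If $\cM$ is a regression space, then so is $\cM(R)$, and Lemma~\ref{lem:columns} gives:
\begin{equation}\label{eq:quot}
\text{if $E$ is special for $\cM(R)$, then $\cM\Pi_{R^\perp}$ is stable under $\fn_E$.}
\end{equation}

\begin{prop}\label{prop:tworows}
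Let $\cM$ be a regression space, and let $E$ maximize $\delta$. Then one of the following holds.
\begin{itemize}
\item[(i)] The space $\cM$ is stable under $e$ and $\fn_E$.
\item[(ii)] There is an orthogonal decomposition $\cM=\cM_0\oplus\cM(R)$ with $\cJ\cM_0\subset\cM_0$ and $\dim R=k$. There are corners with row space $R$ at $E$ and at another point.
\end{itemize}
\end{prop}

\begin{proof}
We first show that corners at different points have the same row space. Suppose not. We may assume that the points are $V_1,V_2$ and that the matrices are $(u;0)$ and $(0;u')$. Here $u,u'$ have orthonormal rows and different row spaces $R,R'$. Since $uu'^T\in\cC$ is a multiple of an orthogonal matrix, we have $R\cap R'=0$.

Replace $Q$ by $R+R'$ and $\cM$ by $\cM(R+R')$. Then degenerate by shrinking $V_1$. We obtain a regression space $\cM=(\cP;\cP')$ whose two rows vary independently. Both corners survive, so there are nonzero $z,z'\in\cC$ with
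$$u\in\cP,\qquad u'\in\cP',\qquad z^Tu\perp\cP',\qquad z'u'\perp\cP,\qquad \cP\cP'^T\subset\cC .$$
By (\ref{eq:quot}) for $R$, we have $\cC u'\Pi_{R^\perp}\subset\cP\Pi_{R^\perp}$. Since also $u\in\cP$, we get $\dim\cP>\dim\cC$. So some nonzero $m\in\cP$ satisfies $mu'^T=0$. By (\ref{eq:quot}) for $R'$, the space $\cP'$ contains an element $p=z^Tu+\Omega u'$ for some matrix $\Omega$.

If $V_1$ were special for $\cM(R'^\perp)$, then (\ref{eq:quot}) would give $z'u'\in\cP\Pi_{R'}$, contrary to $z'u'\perp\cP$. So Lemma~\ref{lem:corner}(ii) gives $\cC^Tm\subset\cP'$. The element $y=mp^T=mu^Tz$ lies in $\cC$, and it is nonzero because $Q=R+R'$. But then $\langle y^Tm,z^Tu\rangle=|y|^2\ne0$, contrary to $z^Tu\perp\cP'$. This proves the claim.

If at most one point carries corners, then no point other than $E$ does. By Lemma~\ref{lem:corner}(i), we have $\cM=\cM_E\oplus\cM_{E'}$ for all $E'\ne E$. The projections onto $E$ along these points fill $e+\fn_E$, so (i) holds.

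Otherwise $E$ is special, and by the claim all corners have the same row space $R$. Let $e'$ be the projection onto any point. The eigenvectors of its compression with eigenvalues in $(0,1)$ lie in $\cM(R)$. So the component of $e'M$ orthogonal to $\cM$ has row space in $R$, for every $M\in\cM$. Hence the compression preserves $\cM(R)$ and its orthogonal complement $\cM_0$. On $\cM_0$ its eigenvalues are $0$ and $1$, so $e'\cM_0\subset\cM_0$. This gives (ii).
\end{proof}

\section{Cuts and Degenerations}\label{sec6}

Let $\fg$ be the Lie algebra of all matrices $T$ with $TU+UT^T\in\cL$ for all $U\in\cL$. We call a subspace $F\neq0$ a \emph{cut} if, after a congruence, $I\in\cL$ and
$$\cL=\cL_F\oplus\cB\oplus\cL_\infty\quad\text{on }F\oplus V_\infty,\qquad\text{with }\cB\subset\fg .$$
The last condition says that $\cB\cL_\infty\subset\cB$ and that $BB^T\in\cL_F$ for $B\in\cB$. The likelihood then factors as in Section~\ref{sec2}, and the name is borrowed from \cite{BN}. The whole space is a cut. We fix a cut $F$ and look for smaller ones.

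A \emph{flag} is a maximal chain of faces $0=F_0\subset\cdots\subset F_r=F$. By Lemma~\ref{lem:lift}, each $F_{i-1}$ is a facet of $\cL_{F_i}$. So there are faces $V_i$ with $F_i=F_{i-1}\oplus V_i$. We call them a \emph{frame} of the flag, and we put $n_i=\dim V_i$. After a congruence on $F$, the $V_i$ are orthogonal and their projections $P_i$ lie in $\cL$. By Lemma~\ref{lem:ranktwo}, applied to adjacent transpositions, any reordering of a frame is again a frame of a flag. Below we take $w_\infty=0$.

\begin{lem}\label{lem:graded}
All weights $w_1>\cdots>w_r$ give the same limit, and it has the form
$$\cG\;=\;\bigoplus_{i=1}^r\R P_i\ \oplus\bigoplus_{i<j\le\infty}\cL_{ij}\ \oplus\ \cL_\infty,\qquad\cL_{ij}\subset\Hom(V_j,V_i).$$
If one inequality is replaced by $w_a=w_{a+1}$, then the limit is split along $Z=V_a\oplus V_{a+1}$ and along every other $V_l$.
\end{lem}

\begin{proof}
Order the blocks $(i,j)$ with $i\le j\le r$ lexicographically. Let $(i,j)$ be the last nonzero block of $U\in\cL_F$. The image of $U$ in $\cL/F_{i-1}$ has range in $F_j/F_{i-1}$. By Lemma~\ref{lem:lift}, it is also the image of an element of $\cL_{F_j}$. That element has the same last block, and it involves only blocks $(c,d)$ with $c\le i$ and $d\le j$.

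So $\cL_F$ has a basis of such elements with independent last blocks. Their parts of lowest weight span the limit of $\cL_F$, and they have the required shape. For $\cB$ the assertion is clear.
\end{proof}

We call $\cG$ the \emph{graded model}, and we put $\cL_{ji}=\cL_{ij}^T$. The second limit is the \emph{panel} at $(a,a+1)$. Both are good, and $F$ remains a cut in both. As associated graded spaces, they depend up to congruence only on the flag, and the panel does not depend on $F_a$.

The $Z$-block of the panel is the rank two model $\cL_{F_{a+1}}/F_{a-1}$. Its off-diagonal part along $Z$ is $\cM=\bigoplus_l\cM_l$, where $\cM_l\subset\Hom(V_l,Z)$. The elements of $\cM_l$ with zero second row form $\cL_{al}$, and the second rows of $\cM_l$ form $\cL_{a+1,l}$.

A triple $(i,j,l)$ of distinct indices in $\{1,\ldots,r,\infty\}$ is \emph{closed} if $\cL_{ij}\cL_{jl}\subset\cL_{il}$, and \emph{open} otherwise. This is unchanged when the triple is reversed. Triples $(i,\infty,l)$ are closed, because $F$ is a cut. For finite $i\ne j$, we say that $i$ \emph{dominates} $j$ if $\cL_{ij}=0$, or if $n_i\le n_j$ and all triples $(i,j,l)$ are closed.

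\begin{lem}\label{lem:dominate}
If $n_i<n_j$, then $i$ dominates $j$. If $i$ dominates $i+1$, then the panel at $(i,i+1)$ equals $\cG$.
\end{lem}

\begin{proof}
Let $n_i<n_j$, and let $M\in\cL_{ji}$ with $M^TM=I$. Apply (\ref{eq:tight}) to $\cG$ with $Q=V_i$ and $K=I$. Take $Y$ to be $\frac{n_j}{n_j-n_i}(I-MM^T)$ on $V_j$ and the identity on the other blocks. For $X\in\Hom(V_i,V_l)$ orthogonal to $\cL_{li}$, we get $X\perp\cL_{lj}M$. So $(l,j,i)$ is closed.

Now let $i$ dominate $j=i+1$. We show that each $\cM_l$ is stable under $P_i$, working in the face $Z\oplus V_l$ of the panel.

First suppose that $l$ is finite and $n_l\le n_j$. For a second row $B$ of $\cM_l$, the matrix $(I;B^T)(I;B^T)^T$ spans an extreme ray of the quotient by $V_i$. A semidefinite lift of equal rank is $(z;I;B^T)(z;I;B^T)^T$, with $z\in\cL_{ij}$. So $(zB;B)\in\cM_l$. Domination gives $(zB;0)\in\cM_l$, and hence $(0;B)\in\cM_l$.

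If $l$ is finite and $n_j<n_l<n_i$, then $\cL_{ij}=0$. The same argument then applies with the two rows exchanged.

In the remaining cases the hypothesis of Lemma~\ref{lem:eigen} holds, by Lemma~\ref{lem:ranktwo} for finite $l$ and by the cut property for $l=\infty$. An eigenvalue in $(0,1)$ would give an eigenvector $(zB;B)$ with $0\neq zB\perp\cL_{il}$. This contradicts domination.
\end{proof}

A set $D\subset\{1,\ldots,r\}$ is \emph{dominating} if every $i\in D$ dominates every finite $j\notin D$. The first part of the next proof follows the edge argument for matroid polytopes in \cite{GGMS}.

\begin{prop}\label{prop:cut}
If $D=\{1,\ldots,p\}$ is dominating, then $\cL$ is split along $F_p$, and $F_p$ is a cut.
\end{prop}

\begin{proof}
The space $\cL$ is the graph of a linear map $\cG\to\cG^\perp$. Decompose this map under the torus that rescales the $V_i$, and let $\chi$ run over the weights that occur. Then $\cL^w=\cG$ exactly on the open cone where all $\chi(w)>0$.

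If $\cL$ is not split along $F_p$, then some $\chi$ is nonzero on the indicator vector of $D$. Hence so is some $\chi$ that defines a wall of the cone. For generic $w$ on that wall, $\cL^w$ is not torus invariant. By Lemma~\ref{lem:graded} for the reordered frame, $w$ has a tie. So the wall lies in a hyperplane $w_i=w_j$ with $i\in D$ and $j\notin D$, and there is no other tie. Inside the cone we have $w_i>w_j$. Thus $\cL^w\ne\cG$ is the panel at $(i,j)$ for an ordering whose graded model is $\cG$. This contradicts Lemma~\ref{lem:dominate}.

We conclude that, for every frame of our flag, the projection onto $F_p$ along the other frame spaces and $V_\infty$ lies in $\fg$. Write $P_D$ for this projection in the given frame. Since $\cL$ is split along $F_p$, every shuffle of $D$ with its complement has graded model $\cG$.

Fix $i\le p<j\le r$ and a nonzero $z\in\cL_{ij}$. Use a shuffle that begins with
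$$1,\ldots,i-1,\ \ p+1,\ldots,j-1,\ \ i,\ j .$$
Since $n_i\le n_j$, the graph of $z$ is a minimal face of the rank two model at $(i,j)$. By Lemma~\ref{lem:lift}, it lifts to a face $V_j'$ of dimension $n_j$ inside the sum of the listed spaces. Replacing $V_j$ by $V'_j$ gives another frame of the original flag. The difference $T$ of the two projections lies in $\fg$. It satisfies $T=TP_j$ and $P_iT=z$, and its range lies in $F_i$.

Each such $T$ has $T+T^T\in\cL$. Together they span a space of dimension at least $\sum_{i\le p<j\le r}\dim\cL_{ij}$, which is the dimension of $P_D\cL_F(I-P_D)$. So the latter space lies in $\fg$. Finally, $P_D\cB\subset\cB\subset\fg$. Hence $F_p$ is a cut.
\end{proof}

\section{The Classification}\label{sec7}

Let $F$ be a cut of least dimension. Sort any frame by size. By Lemma~\ref{lem:dominate} and Proposition~\ref{prop:cut}, the spaces of least size span a cut. So all $n_i$ have the same value $k$.

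It follows that Section~\ref{sec5} applies to every pair $i,j$ with $\cL_{ij}\ne0$, both in $\cG$ and in a panel. Indeed, $\cM$ and the $\cM_l$ are admissible: the condition $eMM^Te\in\R e$ follows from Lemma~\ref{lem:ranktwo} for finite $l$, and from the cut property for $l=\infty$.

Put $d_i=\sum_{l\ne i}\dim\cL_{il}$, including $l=\infty$. We choose a flag that minimizes $\sum_{i=1}^r d_i^2$.

\begin{lem}\label{lem:nodom}
For this flag, no proper nonempty subset of $\{1,\ldots,r\}$ is dominating.
\end{lem}

\begin{proof}
Suppose that $a+1$ dominates $a$. We claim that another flag has the same graded model, up to congruence, with these two labels exchanged. If the panel equals $\cG$, then we exchange $V_a$ and $V_{a+1}$. This covers the case $\cL_{a,a+1}=0$.

Otherwise Lemma~\ref{lem:corner} shows that $\delta(V_a)=\delta_0$ and that there is a special point $E$. We have $\delta_0<\delta(E)\le\dim\cM-\delta_0$. Replace $F_a$ by the preimage of $E$. This changes only $d_a$ and $d_{a+1}$. Up to a common summand, they pass from $(\delta_0,\dim\cM-\delta_0)$ to $(\delta(E),\dim\cM-\delta(E))$. Minimality forces $\delta(E)=\dim\cM-\delta_0$. So $\cM=\cM_{V_a}\oplus\cM_E$, and the panel is congruent to both graded models. This proves the claim.

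The new flag is again minimizing. By repeated exchanges, a dominating set can be moved to the front. Proposition~\ref{prop:cut} then gives a smaller cut, unless the set is everything.
\end{proof}

\begin{prop}\label{prop:dichotomy}
Either $\cL_F$ is a simple Jordan algebra equal to its graded model, or $r=3$, all triples in $\{1,2,3\}$ are open, and $\cB=0$.
\end{prop}

\begin{proof}
Lemmas~\ref{lem:corner}(ii) and~\ref{lem:columns}, applied to $\cG$, give a rule for finite $i\neq j$:
\begin{equation}\label{eq:rule}
\text{if $(j,i,l)$ is open, then $(i,j,l')$ is closed for every $l'\ne l$.}
\end{equation}
So if neither of $i,j$ dominates the other, then there is a unique index $s$ for which $(i,j,s)$ and $(j,i,s)$ are open. All other triples $(i,j,l)$ and $(j,i,l)$ are closed. We call $s$ the \emph{source} of the pair.

\smallskip
\emph{Case 1: some source $s$ is finite and $(i,s,j)$ is closed.} Since $(s,i,j)$ is open, (\ref{eq:rule}) shows that $i$ dominates $s$. Likewise $j$ dominates $s$.

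Suppose that another finite index $l$ does not dominate $s$. Then $\cL_{sl}\ne0$, and by (\ref{eq:rule}) we may assume that $(s,l,i)$ is closed. Also $\cL_{jl}\supset\cL_{js}\cL_{sl}$ is nonzero, and $(i,j,l)$ is closed. Therefore
$$\dim\cL_{ij}\,\le\,\dim\cL_{il}\,\le\,\dim\cL_{is}.$$
So $\cL_{is}b=\cL_{ij}$ for every nonzero $b\in\cL_{sj}$. This makes $(i,j,s)$ closed, a contradiction. Hence the complement of $s$ is dominating, and Lemma~\ref{lem:nodom} excludes this case.

\smallskip
\emph{Case 2: some source $s$ is finite and $(i,s,j)$ is open.} All triples in $T=\{i,j,s\}$ are open. Let $l\notin T$. By (\ref{eq:rule}), the triple $(a,b,l)$ is closed for distinct $a,b\in T$. So the three spaces $\cL_{al}$ are all zero or all nonzero.

Suppose they are nonzero. Write $T=\{a,b,c\}$ and choose $x\in\cL_{cl}$ with $xx^T=I$. Then $\cL_{ac}\cL_{cb}=(\cL_{ac}x)(x^T\cL_{cb})\subset\cL_{al}\cL_{lb}$. Thus all triples $(a,l,b)$ are open. This forces $l\ne\infty$, and (\ref{eq:rule}) shows that $l$ dominates each $a\in T$.

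Hence $\cL_{a\infty}=0$ for $a\in T$, and the complement of $T$ is dominating. By Lemma~\ref{lem:nodom}, we have $r=3$ and $\cB=0$.

\smallskip
\emph{Case 3: no source is finite.} Put $d_i'=d_i-\dim\cL_{i\infty}$, and call $i,j$ adjacent if $\cL_{ij}\ne0$. For one of two adjacent indices, say $j$, all $(j,i,l)$ with $l$ finite are closed. Then $d_j'\ge d_i'$. Comparing dimensions shows that equality holds exactly when all $(i,j,l)$ with $l$ finite are closed as well. If $d'_j>d'_i$, then (\ref{eq:rule}) shows that $j$ dominates $i$.

So a connected component of the set of indices with maximal $d'$ is dominating. By Lemma~\ref{lem:nodom}, it is everything. Hence all finite triples are closed and all $\cL_{ij}$ are nonzero. The graded model of $\cL_F$ is therefore a simple Jordan algebra. Proposition~\ref{prop:cut}, applied to $\cL_F$ alone, shows that $\cL_F$ is split along every $F_p$. So it equals its graded model.
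\end{proof}

We now treat the two alternatives.

\begin{prop}\label{prop:growth}
If $\cL_F=\cJ$ is a simple Jordan algebra, then $\cL$ arises from $\cL_\infty$ by a growth curve step.
\end{prop}

\begin{proof}
For $r=1$ take $\cB_0=\cB$. For $r=2$ apply Proposition~\ref{prop:tworows}, noting that alternative (i) would make $E$ a smaller cut.

Let $r\ge3$. Choose orthonormal bases such that $I\in\cL_{1j}$ for all $j$. Since all finite triples are closed, the spaces $\cL_{ij}$ all equal one division algebra $\FF$ of $k\times k$ matrices. Thus $\cJ=\Herm_r(\FF)$. Its faces of dimension $k$ are the \emph{points} $v\R^k$ for nonzero $v\in\FF^r$. Its faces of dimension $2k$ are the \emph{lines}. The elements of $\cB$ with range in $v\R^k$ form a space $v\cP_v$, where $\cP_v\subset\Hom(V_\infty,\R^k)$.

These spaces span $\cB$. Indeed, let $B$ be an eigenvector of the compression of $P_i$ to $\cB$ with eigenvalue $\lambda\neq0$. The symmetric part of $C=(P_i-\lambda I)BB^T$ lies in $\cJ$. So (\ref{eq:q}) gives
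$$0\,\ge\, q(C)\,=\,\tr(C^2)\,=\,|B^T(P_i-\lambda I)B|^2 .$$
Hence $B$ has rank at most $k$, and its range is a point. Such eigenvectors span $\cB$, because the compressions of the $P_i$ sum to the identity.

Choose a point $E=v\R^k$ that maximizes $\dim\cP_v$. Let $\cN$ be the largest left $\FF$-submodule of $\cP_v$. For a face $F'\subset F$, write $F'\otimes\cN$ for the span of the spaces $v'\cN$ over the points $v'\R^k\subset F'$. For each line $\ell$ through $E$, apply Proposition~\ref{prop:tworows} to the space $\cB_\ell$ of elements with range in $\ell$.

In alternative (i), every other point $v'\R^k$ of $\ell$ satisfies $\FF\cP_{v'}\subset\cP_v$. So $\cP_{v'}\subset\cN$.

In alternative (ii), we have $\cB_\ell=(\ell\otimes\cN')\oplus\cB_\ell(R)$ for an $\FF$-module $\cN'$. So $\cP_v=\cN'\oplus\cP_1$ orthogonally, where $\cP_1\ne0$ has row space $R$. Let $v'u'$ be the matrix of a corner at the other point. Polarizing $BB^T\in\cJ$ gives $\cP_1u'^T\subset\FF$, so $\cP_1\subset\FF u'$. The corner condition rules out equality. Hence $\cN'=\cN$, and $R$ is determined by $\cP_v$. In particular, $R$ does not depend on $\ell$.

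Let $F'$ be the span of $E$ and all lines of type (ii). Then $F'\otimes\cN\subset\cB$, and $\cP_{v'}\subset\cN$ for all points outside $F'$. So $\cB$ is stable under every $\FF$-matrix that has range in $F'$ and restricts to zero or the identity on $F'$. Hence $F'$ is a cut, and $F'=F$. It follows that $\cB=(F\otimes\cN)+\cB(R)$, as required.
\end{proof}

\begin{prop}\label{prop:quat}
If $r=3$ and all triples in $\{1,2,3\}$ are open, then $\cL_F$ is congruent to a model $\cL_\cA$.
\end{prop}

\begin{proof}
We may assume $\cL=\cL_F$. We first study $\cG$. For $\Sigma\in\cG_+$, subtract a multiple of $P_1$ to reach the boundary of the cone. By (\ref{eq:corank}), the Schur complement of $\Sigma$ on $V_1$ is scalar. Differentiating in the $(2,3)$ block shows that
\begin{equation}\label{eq:triple}
zxy^T+yx^Tz^T\ \text{ is scalar for all }z\in\cL_{12},\ x\in\cL_{23},\ y\in\cL_{13}.
\end{equation}

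Next we prove the following statement, which holds for every permutation of the indices:
\begin{equation}\label{eq:tangent}
\text{if $a\in\cL_{13}$, $b\in\cL_{32}$ and $ab\notin\cL_{12}$, then $\cL_{12}\subset\cL_{13}b+a\cL_{32}$.}
\end{equation}
After scaling and an orthogonal change of bases, we have $a=b=I$. Then $\cL_{32}=\cL_{23}$. By (\ref{eq:triple}), the matrix $z+z^T$ is scalar for all $z\in\cL_{12}$. Let $z_0$ be the projection of $I$ to $\cL_{12}$, so that $\|z_0\|<1$. Let $\Theta\perp\cL_{13}+\cL_{23}$. Apply (\ref{eq:tight}) on $Z=V_1\oplus V_2$ with
$$M=(I;I),\qquad X=(\Theta;-\Theta),\qquad Y=\mat I{-I}{-I}I,\qquad K=\mat I{-z_0}{-z_0^T}I .$$
The choice $A=P_1$ gives $\Theta\perp z_0$. An element $z\in\cL_{12}$ orthogonal to $z_0$ is traceless, hence skew-symmetric. The choice $A=\mat0z{z^T}0$ gives $\Theta\perp z(2I-z_0-z_0^T)$, and this matrix is a positive multiple of $z$. So $\Theta\perp\cL_{12}$, which proves (\ref{eq:tangent}).

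There also exist nonzero $a,b$ with $ab\in\cL_{12}$. To see this, project onto the graph of an orthogonal matrix in $\cL_{12}$, and compress that projection to $(\cL_{13};\cL_{23})$. An eigenvector with a zero row has eigenvalue $1/2$. If all eigenvalues are $1/2$, then every element is an eigenvector. So in any case some eigenvector has two nonzero rows, and its range is a point.

We may therefore choose bases in which all three spaces contain $I$. Then $\cL_{ij}=\R I\oplus\Gamma_{ij}$, with $\Gamma_{ij}$ skew-symmetric. By (\ref{eq:triple}), every element of $\Gamma=\Gamma_{12}+\Gamma_{13}+\Gamma_{23}$ has scalar square.

No $\Gamma_{ij}$ is zero. Indeed, if $\Gamma_{12}=0$, then (\ref{eq:tangent}) for the open triple $(1,2,3)$ gives $\cL_{13}\subset\cL_{23}$. This would make $(2,1,3)$ closed.

At most one $\Gamma_{ij}$ is a line. Suppose that $\Gamma_{13}=\R\gamma$ and $\Gamma_{23}=\R\gamma'$. If these lines agree, then (\ref{eq:tangent}) makes all three spaces equal, and $(1,3,2)$ is closed. Otherwise $\gamma,\gamma'$ generate a copy of $\HH$. Let $\gamma''$ be a unit in it orthogonal to $I,\gamma,\gamma'$. By (\ref{eq:tangent}) and continuity, $\cL_{12}$ lies in $\HH$ and is orthogonal to all $a\gamma''b$. The span of these contains all imaginary quaternions. So $\Gamma_{12}=0$, a contradiction.

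If $\dim\Gamma=2$, then $\Gamma$ generates $\HH$. If $\dim\Gamma\ge3$, then the two preceding paragraphs let us choose independent vectors, one from each $\Gamma_{ij}$. By (\ref{eq:triple}), an orthogonal basis of units in their span satisfies $\gamma_1\gamma_2\gamma_3=\pm I$. No further unit can anticommute with all three. So in both cases the $\cL_{ij}$ lie in one copy of $\HH$. Moreover, $\dim\cL=\dim\cG\ge3+2+3+3=11$.

We pass from $\cG$ to $\cL$. The diagonal blocks of any $U\in\cL$ are scalar, because each $V_i$ can be placed last in the frame. The columns $(U_{13};U_{23})$ form the space $\cM$ of the panel at $(1,2)$. By Lemma~\ref{lem:eigen}, this space is spanned by elements $(y;0)$ and $(zx;x)$ with $x,y,z$ in the spaces $\cL_{ij}$. So $U_{13},U_{23}\in\HH$. In the same way, the panel at $(2,3)$ gives $U_{12}\in\HH$ whenever $U$ has zero image in $\cL/V_1$.

For nonzero $x\in\cL_{23}$, Lemma~\ref{lem:lift} provides a matrix $(z;I;x^T)(z;I;x^T)^T$ in $\cL$. Since $zx\in\HH$, we have $z\in\HH$. The images of these matrices, together with $P_2$ and $P_3$, span $\cL/V_1$. Hence $\cL\subset\Herm_3(\HH)$.

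Let $\cA$ be the orthogonal complement of $\cL$ in $\Herm_3(\HH)$. Its elements are traceless, and $\dim\cA\le15-11=4$. An invertible $A\in\cA$ would be definite on a quaternionic plane. The Hermitian matrices with range in that plane form a $6$-dimensional space, which meets $\cL$ nontrivially. By Lemma~\ref{lem:range}, the intersection contains a nonzero semidefinite matrix. Such a matrix is not orthogonal to $A$. So all elements of $\cA$ are singular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:suff}, condition (d) implies the other three and the statement on the dual MLE. Clearly (c) implies (b). If (a) or (b) holds, then $\cL$ is good by Proposition~\ref{prop:good}. Let $F$ be a cut of least dimension. By Propositions~\ref{prop:dichotomy}, \ref{prop:growth} and~\ref{prop:quat}, the model $\cL$ arises from $\cL_\infty=\cL/F$ by one of the two steps. The model $\cL/F$ is good and has fewer variables, so (d) follows by induction on~$n$.
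\end{proof}

\end{document}
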